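\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}

\title{Tight Bounds for Generalized Matrix Approximation\\ from $k$ Two-Sided Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized matrix approximation asks for a $c\times r$ matrix $X$ that minimizes $\|A-MXN\|_F$. Ye, Ye and Zhang obtained a $(1+\epsilon)$-approximation from one sketch $SAT^T$ with $O(cr/\epsilon^2)$ entries. We determine, for every $k$ and up to an absolute constant factor, how many entries are needed in total when $k$ such sketches are allowed. For fixed $k$ the answer is $\Theta(cr/\epsilon^{1+1/k})$, and the size $O(cr/\epsilon)$ is reached if and only if $k\ge\epsilon^{-\Omega(1)}$. For symmetric $A$ with $N=M^T$ and $c\ge2$, the answer for fixed $k$ is $\Theta(c^2/\epsilon^{1+1/(2k)})$, so the known worst-case bound can be improved even with one sketch. The results hold with success probability $2/3$, both for oblivious sketches and for sampled submatrices. The lower bounds assume that $A$ has at least $c\lceil1/\epsilon\rceil$ rows and $r\lceil1/\epsilon\rceil$ columns. They allow any recovery algorithm, and they allow the submatrices to be chosen adaptively.
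\end{abstract}

\section{Introduction}

Many methods for compressing a large matrix first choose a column space and a row space, and then fit a small core matrix between them. CUR decomposition, kernel approximation and single-pass SVD all work this way \cite{wzz,tyuc,ywzz}. An exact fit needs the whole data matrix, so the core is often fitted from a sketch. The size of the sketch is then the number of values that must be stored or read.

The fitting step is the generalized matrix approximation problem
\[
\min_X\|A-MXN\|_F,
\]
with $A\in\R^{m\times n}$, $M\in\R^{m\times c}$ and $N\in\R^{r\times n}$. We ask how small the sketches of $A$ can be if the error is to be within a factor $1+\epsilon$ of the minimum.

For least squares regression with $d$ unknowns, this question is well understood. An oblivious sketch with $O(d/\epsilon)$ rows suffices \cite{cw}, and Chen and Price \cite{cp} showed that $\Theta(d/\epsilon)$ sampled responses are necessary and sufficient. Epperly and Webber \cite{ew} recently found the optimal oblivious embedding for the sketch-and-solve estimator. Our problem is a regression with $cr$ unknowns, so $O(cr/\epsilon)$ scattered entries of $A$ are enough.

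Algorithms designed for this problem instead use a two-sided sketch $SAT^T$, which is formed by two matrix products or by reading one submatrix \cite{bwz,wzz}. Ye, Ye and Zhang \cite{yyz} proved that one sketch of shape $O(c/\epsilon)\times O(r/\epsilon)$ suffices, and they used the same shape for symmetric $A$. Ye, Wang, Zhang and Zhang \cite{ywzz} reduced the dimensions when the residual is favorable, but their worst-case size is still $cr/\epsilon^2$. One structured sketch is thus larger than the unstructured sample by a factor $1/\epsilon$. Splitting the work among $k$ independent sketches and averaging recovers only a factor $k$.

We show that overlapping sketches of different shapes do much better, and we prove a matching lower bound for every $k$. With one sketch, the size in \cite{yyz} is optimal for general $A$. Two sketches need $\Theta(cr/\epsilon^{3/2})$ entries, and three need $\Theta(cr/\epsilon^{4/3})$. The last logarithmic factors disappear only when $k$ is polynomial in $1/\epsilon$. For symmetric $A$, each sketch is worth two. In particular, one sketch of shape $O(c/\epsilon)\times O(c/\sqrt\epsilon)$ suffices, and its size is optimal even for positive semidefinite $A$. Table~\ref{tb:comp} summarizes these results. They concern the number of entries, and we make no claim about running time.

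\begin{table}[ht]
\centering
\caption{Worst-case total sketch sizes as $\epsilon\to0$, with $L=\ln(1/\epsilon)$. The lower bounds are for oblivious or sampling sketches with $m\ge c\lceil1/\epsilon\rceil$ and $n\ge r\lceil1/\epsilon\rceil$, and with $c\ge2$ in the symmetric case.}
\label{tb:comp}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Input & Number of sketches & Total size\\ \hline
\cite{bwz} & general & $1$ & $O(cr/\epsilon^4)$\\
\cite{yyz,ywzz} & general & $1$ & $O(cr/\epsilon^2)$\\
\cite{cp}, single entries & general & $O(cr/\epsilon)$ & $O(cr/\epsilon)$\\ \hline
Theorems~\ref{thm:main} and \ref{thm:upper} & general & $k\le L$ & $\Theta(k^2cr/\epsilon^{1+1/k})$\\
 & & $\lceil L^2\rceil$ & $\Theta((L/\ln L)^2\,cr/\epsilon)$\\
 & & $\lceil\epsilon^{-\delta}\rceil$, fixed $\delta>0$ & $\Theta(cr/\epsilon)$\\ \hline
\cite{yyz,ywzz} & symmetric & $1$ & $O(c^2/\epsilon^2)$\\
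Theorem~\ref{thm:sym} & symmetric & $1$ & $\Theta(c^2/\epsilon^{3/2})$\\ \hline
\end{tabular}
\end{table}

Several ideas in the proofs come from earlier work. Our estimator is a telescoping sum of the kind used in the sparse-grid combination technique \cite{gsz} and in multi-index Monte Carlo \cite{hnt}. Planting a solution in Gaussian noise is a standard route to sketching lower bounds; see, for example, \cite{pw}. Our noise is that of a crossed random effects model. Its analysis is guided by the correspondence between block designs and electrical networks \cite{tjur}, and by the method of Nash-Williams \cite{nw} for bounding conductance with many cuts. Here the cuts become commuting projections, which lets the argument handle arbitrary linear sketches.

\section{Notation and Preliminaries}

This section fixes the notation and the two sketching models.

\subsection{Notation}

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $M^\dagger$ for the pseudoinverse, and $\preceq$ for the semidefinite order. Spaces of matrices carry the Frobenius inner product. The letter $C$ denotes an absolute constant that may change between occurrences. The constants in $O(\cdot)$ and $\Omega(\cdot)$ in all theorems and proofs are also absolute.

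Let $X^*=M^\dagger AN^\dagger$ and $\OPT=\|A-MX^*N\|_F$. The matrix $MX^*N$ is the orthogonal projection of $A$ onto $\{MXN: X\in\R^{c\times r}\}$, so every $X$ satisfies
\begin{equation}\label{eq:pyth}
\|A-MXN\|_F^2=\OPT^2+\|M(X-X^*)N\|_F^2 .
\end{equation}

Throughout, $c,r,k$ are positive integers, $0<\epsilon\le1/e$, $K=1/\epsilon$ and $L=\ln K\ge1$. The trade-off is described by the function
\begin{equation}\label{eq:phi}
\phi(k,\epsilon)=
\begin{cases}
k^2K^{1/k}, & k\le L,\\[4pt]
\Bigl(1+\dfrac{L}{\ln(ek/L)}\Bigr)^2, & k>L.
\end{cases}
\end{equation}

\subsection{Two-Sided Sketches}

\begin{definition}
A \emph{$k$-sketch algorithm of size $B$} is a randomized algorithm that knows $M$ and $N$, and sees $A$ only through at most $k$ matrices $S_iAT_i^T$. Here $S_i\in\R^{s_i\times m}$, $T_i\in\R^{t_i\times n}$, and always $\sum_is_it_i\le B$. Its output $\hat X$ may be any measurable function of what it knows.
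\begin{itemize}
\item The algorithm is \emph{oblivious} if the joint distribution of all the $S_i$ and $T_i$ does not depend on the entries of $A$, $M$ or $N$.
\item It is a \emph{sampling} algorithm if each row of each $S_i$ and $T_i$ has at most one nonzero entry. In this case $S_i$ and $T_i$ may depend on $M$, $N$ and the earlier sketches.
\item It is \emph{$\epsilon$-accurate} if, on every input, $\|A-M\hat XN\|_F\le(1+\epsilon)\OPT$ with probability at least $2/3$.
\end{itemize}
\end{definition}

The two models cover the Gaussian, sparse and leverage-score sketches of \cite{yyz}. An entry that appears in several sketches is counted each time. Some restriction on the sketches is necessary, since the choice $S=M^\dagger$, $T^T=N^\dagger$ returns $X^*$ itself.

We use two standard random matrices with $s$ rows. A \emph{Gaussian sketching matrix} has independent $\mathcal N(0,1/s)$ entries. Now let $U\in\R^{m\times c_0}$ have orthonormal columns, and let $\pi_i$ be the squared norm of its $i$-th row divided by $c_0$. A \emph{leverage-score sketching matrix} for $U$ has independent rows, each equal to $e_i^T/\sqrt{s\pi_i}$ with probability $\pi_i$.

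\section{Main Result}

We begin with the lower bound, which is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/e$, $m\ge c\lceil1/\epsilon\rceil$ and $n\ge r\lceil1/\epsilon\rceil$. Every $\epsilon$-accurate oblivious or sampling $k$-sketch algorithm has size
\[
\Omega\Bigl(\frac{cr}{\epsilon}\,\phi(k,\epsilon)\Bigr).
\]
\end{theorem}

The bound is attained in both models, and adaptivity is not needed.

\begin{theorem}\label{thm:upper}
For all $m,n,c,r,k$ and $0<\epsilon\le1/e$, there is an $\epsilon$-accurate oblivious $k$-sketch algorithm of size $O(cr\epsilon^{-1}\phi(k,\epsilon))$. There is also a sampling algorithm with the same guarantee whose sketching matrices do not depend on $A$.
\end{theorem}

\begin{proof}
We may assume that $M$ and $N$ are nonzero. Let $U$ and $V$ be orthonormal bases of the ranges of $M$ and $N^T$, and let $Z^*=U^TAV$. We compute an estimate $\hat Z$ and return $\hat X=M^\dagger U\hat ZV^TN^\dagger$. By \eqref{eq:pyth} and Markov's inequality, it suffices to achieve
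\begin{equation}\label{eq:goal}
\E\|\hat Z-Z^*\|_F^2\le\tfrac23\,\epsilon\,\OPT^2 .
\end{equation}

\emph{Parameters.} We use $\ell$ levels with $p$ sketches each. Writing $\rho=(K/\ell)^{1/\ell}$, we require
\begin{equation}\label{eq:param}
\ell p\le k,\qquad 1\le p\le\rho,\qquad \ell^2\rho/p\le 4e\,\phi(k,\epsilon).
\end{equation}
If $k\le L$, take $\ell=k$ and $p=1$. If $k>L$, take
\[
\ell=\lceil L/\ln(ek/L)\rceil,\qquad p=\min\{\lfloor k/\ell\rfloor,\lfloor\rho\rfloor\}.
\]
In this case $\ell\le\lceil L\rceil\le\min\{k,2L,K\}$. Hence $1\le\rho\le ek/L$ and $\lfloor k/\ell\rfloor\ge k/(4L)$, which gives $\rho/p\le4e$. Also $\ell^2\le\phi(k,\epsilon)$, so \eqref{eq:param} holds.

For $1\le j\le\ell$, put $x_j=K\rho^{1-j}/p$ and $y_j=x_{\ell+1-j}$. These numbers are all at least $x_\ell=\ell\rho/p\ge1$, and they satisfy
\begin{equation}\label{eq:xy}
px_1=py_\ell=K,\qquad px_jy_j=K\ell\rho/p\ge K\ell,\qquad p^2x_{j+1}y_j=K\ell,\qquad px_{j+1}\le x_j .
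\end{equation}

\emph{Sketches.} For $1\le j\le\ell$ and $1\le g\le p$, draw independent matrices $S_{jg}$ with $\lceil500cx_j\rceil$ rows and $T_{jg}$ with $\lceil500ry_j\rceil$ rows. They are Gaussian in the oblivious model. In the sampling model they are leverage-score sketching matrices for $U$ and $V$, respectively.

Sketch $(j,g)$ has right factor $T_{jg}$. Its left factor is the stack of $S_{jg},S_{j+1,1},\dots,S_{j+1,p}$, or $S_{\ell g}$ alone if $j=\ell$. To the two factors of sketch $(1,1)$ we also append independent matrices $S_0$ and $T_0$, given by Lemma~\ref{lem:pilot} for $U$ and $V$. They have at most $4c$ and $4r$ rows.

By \eqref{eq:xy}, sketch $(j,g)$ has shape $O(cx_j)\times O(ry_j)$. The total size is therefore $O(crK\ell^2\rho/p)$, which is $O(crK\phi(k,\epsilon))$.

\emph{A rough estimate.} Let $\Gamma=(S_0U)^\dagger S_0$, $\Gamma'=(T_0V)^\dagger T_0$ and $Z_0=\Gamma A\Gamma'^T$. Since $\Gamma U=I$ and $\Gamma'V=I$, we have $Z_0-Z^*=\Gamma(A-UZ^*V^T)\Gamma'^T$. Put $Y=A-UZ_0V^T$. Lemmas~\ref{lem:product} and~\ref{lem:pilot} give
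\begin{equation}\label{eq:rough}
\E\|Y\|_F^2=\OPT^2+\E\|Z_0-Z^*\|_F^2\le65\,\OPT^2 .
\end{equation}
It remains to estimate $Z^*-Z_0=U^TYV$.

\emph{The correction.} Write
\[
\Phi_{jg}=U^TS_{jg}^TS_{jg}=U^T+\Xi_{jg},\qquad
\Psi_{jg}=V^TT_{jg}^TT_{jg}=V^T+\Theta_{jg},
\]
and let a bar denote the average over $g$. Define
\[
\hat Z=Z_0+\sum_{j=1}^{\ell}\frac1p\sum_{g=1}^p\Phi_{jg}Y\Psi_{jg}^T-\sum_{j=1}^{\ell-1}\bar\Phi_{j+1}Y\bar\Psi_j^T .
\]
The sums involve $Y$ only through $S_{jg}YT_{jg}^T$ and $S_{j+1,g'}YT_{jg}^T$, so they can be computed from the sketches. On expanding them, the first-order errors telescope:
\[
\hat Z-Z^*=\bar\Xi_1YV+U^TY\bar\Theta_\ell^T
+\sum_{j=1}^{\ell}\frac1p\sum_{g=1}^p\Xi_{jg}Y\Theta_{jg}^T
-\sum_{j=1}^{\ell-1}\bar\Xi_{j+1}Y\bar\Theta_j^T .
\]

Condition on $Y$ and write out all the averages. By Lemma~\ref{lem:variance}, the matrices $\Xi_{jg}$ and $\Theta_{jg}$ have mean zero, and they are independent. Each summand is linear in each of the one or two such matrices that it contains, and no two summands contain the same set of them. The summands are therefore uncorrelated. Lemmas~\ref{lem:product} and~\ref{lem:variance}, together with \eqref{eq:xy}, yield
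\begin{align*}
\E\bigl[\|\hat Z-Z^*\|_F^2\mid Y\bigr]
&\le\biggl[\frac{2}{500}\Bigl(\frac1{px_1}+\frac1{py_\ell}\Bigr)
+\frac{4}{500^2}\Bigl(\sum_{j\le\ell}\frac1{px_jy_j}+\sum_{j<\ell}\frac1{p^2x_{j+1}y_j}\Bigr)\biggr]\|Y\|_F^2\\
&\le\Bigl(\frac4{500}+\frac8{500^2}\Bigr)\epsilon\|Y\|_F^2\le\frac{\epsilon}{100}\|Y\|_F^2 .
\end{align*}
With \eqref{eq:rough}, this proves \eqref{eq:goal}.
\end{proof}

The three lemmas used above are proved in Appendix~\ref{app:lemmas}.

We turn to the symmetric problem, in which $A=A^T$ and $N=M^T$. A sketch of $A$ now also gives the sketch with its two factors exchanged. The next theorem shows that, up to constants, this is the only gain in the worst case.

\begin{theorem}\label{thm:sym}
Let $0<\epsilon\le1/e$, and consider inputs with symmetric $A\in\R^{m\times m}$ and $N=M^T$.
\begin{enumerate}
\item[(a)] In each model there is an $\epsilon$-accurate $k$-sketch algorithm of size $O(c^2\epsilon^{-1}\phi(2k,\epsilon))$ with symmetric output. For $k=1$, its sketch has shape $O(c/\epsilon)\times O(c/\sqrt\epsilon)$.
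\item[(b)] Let $c\ge2$ and $m\ge c\lceil1/\epsilon\rceil$. Every oblivious or sampling $k$-sketch algorithm that is $\epsilon$-accurate for all positive semidefinite $A$ has size $\Omega(c^2\epsilon^{-1}\phi(2k,\epsilon))$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Take the construction of Theorem~\ref{thm:upper} with $2k$ in place of $k$. Since $A$ is symmetric, two sketches $SAT^T$ and $S'AT'^T$ can be read from the diagonal blocks of the single sketch
\[
\begin{pmatrix}S\\T'\end{pmatrix}A\begin{pmatrix}T\\S'\end{pmatrix}^{T}.
\]
Merge sketches $(j,g)$ and $(\ell+1-j,g)$ in this way for $j<(\ell+1)/2$. Their shapes are $O(cx_j)\times O(cy_j)$ and $O(cy_j)\times O(cx_j)$, so the merged sketch has shape $O(cx_j)\times O(cy_j)$. If $\ell$ is odd, the middle level has $x_j=y_j$, and we merge its sketches in pairs, leaving at most one. This gives $\lceil\ell p/2\rceil\le k$ sketches of the stated total size.

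Replacing $\hat X$ by $(\hat X+\hat X^T)/2$, as in \cite{yyz}, does not increase the error, by the triangle inequality. If $k=1$ and $L\ge2$, then $\ell=2$, $p=1$, $x_1=K$ and $y_1=\sqrt{2K}$, which gives the stated shape. If $k=1$ and $L<2$, both dimensions are $O(c)$.
\end{proof}

Part (b) uses the same hard instance as Theorem~\ref{thm:main}, and is proved at the end of the next section.

\section{Proof of Main Theorem}\label{sec:proof}

We plant a random core $X_0$ in noise and show that small sketches carry too little information about it. We abbreviate $\phi(k,\epsilon)$ to $\phi$. The parameter $\gamma\in(0,1]$ will be fixed as a small absolute constant.

\paragraph{The hard instance.}
Let $\mu=\lceil K\rceil$. By padding the input with zeros, we may assume that $m=c\mu$ and $n=r\mu$. Let $D_1$ and $D_2$ be diagonal matrices of independent uniform signs, let $\mathbf 1_\mu$ be the all-ones column vector of length $\mu$, and set
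\begin{equation}\label{eq:hard}
M=D_1(I_c\otimes\mathbf 1_\mu),\qquad N^T=D_2(I_r\otimes\mathbf 1_\mu),\qquad
A=MX_0N+G_1N+MG_2+G_3 .
\end{equation}
The entries of $G_1\in\R^{m\times r}$, $G_2\in\R^{c\times n}$ and $G_3\in\R^{m\times n}$ are $\mathcal N(0,1)$, and those of $X_0\in\R^{c\times r}$ are $\mathcal N(0,1/\gamma)$. All these variables are independent. We have $M^TM=\mu I_c$ and $NN^T=\mu I_r$. The matrices $MM^T$ and $N^TN$ always have unit diagonal, and their expectations are identity matrices.

Fix a nonempty family of at most $k$ pairs $(S_i,T_i)$ with $s_i,t_i\ge1$ and
\begin{equation}\label{eq:budget}
\sum_is_it_i\le\gamma\,crK\phi .
\end{equation}
Let $\Pi$ be the orthogonal projection on $\R^{m\times n}$ whose kernel is $\{Y:S_iYT_i^T=0\text{ for all }i\}$. Knowing the sketches is equivalent to knowing $\Pi(A)$, and $\tr\Pi\le\sum_is_it_i$. For $W\in\R^{c\times r}$, define
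\[
J(W)=\min_{Y_1,Y_2}\Bigl\{\|Y_1\|_F^2+\|Y_2\|_F^2+\|\Pi(MWN-Y_1N-MY_2)\|_F^2\Bigr\}.
\]
Let $\bar J$ be the average of $J(W)$ over the $cr$ matrix units $W=e_ae_b^T$.

\begin{lemma}\label{lem:posterior}
Given $M$, $N$ and $\Pi(A)$, the matrix $X_0$ is Gaussian. The eigenvalues of its inverse covariance have average $\gamma+\bar J$.
\end{lemma}

\begin{proof}
The linear map $\mathcal G(Y_1,Y_2,Y_3)=\Pi(Y_1N+MY_2+Y_3)$ is onto the range of $\Pi$. The observation is $\Pi(MX_0N)$ plus independent Gaussian noise with covariance $\mathcal G\mathcal G^*$, which is invertible on that range. By Bayes' rule, the conditional law of $X_0$ is Gaussian, and its inverse covariance is the quadratic form
\[
W\mapsto\gamma\|W\|_F^2+\langle y,(\mathcal G\mathcal G^*)^{-1}y\rangle,\qquad y=\Pi(MWN).
\]
The second term is the least squared norm of a preimage of $y$ under $\mathcal G$. Minimizing over $Y_3$ first shows that it equals $J(W)$. Taking the trace finishes the proof.
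\end{proof}

\paragraph{Cutting the family by shape.}
Define $\alpha_i>0$ and $\theta_i\in\R$ by
\[
s_i=c\,\alpha_ie^{\theta_i},\qquad t_i=r\,\alpha_ie^{-\theta_i},
\]
and let $\Lambda=\sum_i\alpha_i$. By \eqref{eq:budget} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Lambda}
\Lambda^2\le\gamma\,kK\phi .
\end{equation}
For $\tau\in\R$, let $P_\tau$ be the orthogonal projection onto the span of the rows of all $S_i$ with $\theta_i\le\tau$. Let $Q_\tau$ be the orthogonal projection onto the span of the rows of all $T_i$ with $\theta_i>\tau$. Then
\begin{equation}\label{eq:ranks}
\rk P_\tau\le c\sum_{\theta_i\le\tau}\alpha_ie^{\theta_i}\le c\Lambda e^{\tau},\qquad
\rk Q_\tau\le r\sum_{\theta_i>\tau}\alpha_ie^{-\theta_i}\le r\Lambda e^{-\tau}.
\end{equation}
Define $\cH_\tau(Y)=P_\tau YQ_\tau$. The range of $P_\tau$ increases with $\tau$, and the range of $Q_\tau$ decreases. Hence the $\cH_\tau$ are commuting orthogonal projections on $\R^{m\times n}$, and
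\begin{equation}\label{eq:overlap}
\tr(\cH_\tau\cH_{\tau'})=\rk P_\tau\cdot\rk Q_{\tau'}\qquad\text{for }\tau\le\tau'.
\end{equation}

\begin{lemma}\label{lem:cuts}
Let $\tau_1,\dots,\tau_\ell\in[-D,D]$, let $w_1,\dots,w_\ell\ge0$ sum to one, and put $\cH=\sum_jw_j\cH_{\tau_j}$. With the expectation taken over the signs in $M$ and $N$,
\[
\E\bar J\le\gamma K\phi\qquad\text{and}\qquad
\E\bar J\le2\Lambda e^D+\frac{\tr(\Pi\cH^2)}{cr}.
\]
If every row of every $S_i$ and $T_i$ has at most one nonzero entry, then both bounds hold for $\bar J$ itself, for every choice of signs.
\end{lemma}

\begin{proof}
Let $\bar P=\sum_jw_jP_{\tau_j}$ and $\bar Q=\sum_jw_jQ_{\tau_j}$. In the definition of $J(W)$, take $Y_1=\bar PMW$ and $Y_2=WN\bar Q$. With $Y=MWN$,
\[
Y-Y_1N-MY_2=\sum_jw_j(I-P_{\tau_j})Y(I-Q_{\tau_j})-\cH(Y).
\]
For every $i$ and $\tau$, either $S_i(I-P_\tau)=0$ or $(I-Q_\tau)T_i^T=0$. So $\Pi$ annihilates the sum over $j$, and
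\[
J(W)\le\|\bar PMW\|_F^2+\|WN\bar Q\|_F^2+\|\Pi\cH(MWN)\|_F^2 .
\]
Let $\mathcal R$ be the operator $Y\mapsto MM^TYN^TN$. Summing over the matrix units gives
\[
cr\bar J\le r\tr(\bar P^2MM^T)+c\tr(\bar Q^2N^TN)+\tr(\cH\Pi\cH\,\mathcal R).
\]
Taking expectations replaces $MM^T$, $N^TN$ and $\mathcal R$ by identities. In the sampling case this replacement is exact for all signs, because these three have unit diagonal while $\bar P$, $\bar Q$, $\cH$ and $\Pi$ are diagonal.

By \eqref{eq:ranks}, $\tr\bar P^2\le\tr\bar P\le c\Lambda e^D$, and likewise $\tr\bar Q^2\le r\Lambda e^D$. This proves the second bound. The same argument with $Y_1=0$ and $Y_2=0$ gives the bound $\tr\Pi/(cr)\le\gamma K\phi$.
\end{proof}

The main step is to choose the cuts and their weights.

\begin{lemma}\label{lem:info}
Under \eqref{eq:budget}, we have $\E\bar J\le C\sqrt\gamma\,K$. In the sampling case, $\bar J\le C\sqrt\gamma\,K$ for every choice of signs.
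\end{lemma}

\begin{proof}
We bound the right-hand sides in Lemma~\ref{lem:cuts}, which proves both statements.

\emph{Case 1: $k\le L/7$.} We cut in the long gaps between the $\theta_i$. Here $\Lambda^2\le\gamma k^3K^{1+1/k}$ by \eqref{eq:Lambda}. Set $2D=(k-1)(L/k-3)\ge0$. Since $k\le e^{k-1}$,
\[
\Lambda^2e^{2D}\le\gamma k^3e^{-3(k-1)}K^2\le\gamma K^2 .
\]
It therefore suffices to find cuts in $[-D,D]$ and weights with $\tr\cH^2\le C\gamma\,crK$. If some $\tau\in[-D,D]$ satisfies $\tau<\min_i\theta_i$ or $\tau\ge\max_i\theta_i$, then $\cH_\tau=0$ and this one cut suffices. This always happens when $k=1$.

Otherwise $k\ge2$, and $[-D,D]$ is covered by at most $k-1$ half-open gaps between consecutive distinct values of the $\theta_i$. List in increasing order the gaps $[a_j,b_j)$, $1\le j\le\ell$, that meet $[-D,D]$ and have length $g_j=b_j-a_j\ge1$. Then
\[
\sum_jg_j\ge\Delta:=2D-(k-1)=(k-1)(L/k-4)\ge3(k-1),
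\]
and $1\le\ell\le k-1$. Choose $\tau_j\in[a_j,b_j)\cap[-D,D]$, and put
\[
u_j=\sum_i\alpha_i\exp\bigl(-\operatorname{dist}(\theta_i,[a_j,b_j])\bigr)>0 .
\]
On either side of a given $\theta_i$, the listed gaps lie at distances at least $0,1,2,\dots$. Hence
\[
\sum_ju_j\le\frac{2\Lambda}{1-1/e}\le4\Lambda .
\]

By \eqref{eq:ranks}, $\rk P_{\tau_j}\le cu_je^{a_j}$ and $\rk Q_{\tau_j}\le ru_je^{-b_j}$. For $j\le j'$ we have
\[
b_{j'}-a_j\ge\sum_{i=j}^{j'}g_i\ge\frac{g_j+g_{j'}}2+(j'-j).
\]
So \eqref{eq:overlap} gives, for all $j$ and $j'$,
\[
\tr(\cH_{\tau_j}\cH_{\tau_{j'}})\le cr\,\bigl(u_je^{-g_j/2}\bigr)\bigl(u_{j'}e^{-g_{j'}/2}\bigr)e^{-|j-j'|}.
\]
Take $w_j=ze^{g_j/2}/u_j$, where $z$ makes the weights sum to one. Applying the AM--GM inequality twice,
\[
\frac1z=\sum_j\frac{e^{g_j/2}}{u_j}\ge\frac{\ell\,e^{\Delta/(2\ell)}}{(\prod_ju_j)^{1/\ell}}\ge\frac{\ell^2e^{\Delta/(2\ell)}}{4\Lambda}.
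\]
The function $x\mapsto x^3e^{\Delta/x}$ decreases on $(0,\Delta/3]$, and $\ell\le k-1\le\Delta/3$. Therefore
\[
\frac{\tr\cH^2}{cr}\le z^2\sum_{j,j'}e^{-|j-j'|}\le3\ell z^2
\le\frac{48\Lambda^2}{\ell^3e^{\Delta/\ell}}
\le\frac{48\gamma k^3K^{1+1/k}}{(k-1)^3e^{-4}K^{1/k}}\le C\gamma K .
\]

\emph{Case 2: $k>L/7$.} Now long gaps need not exist. We cut on a regular grid and use the bound on $\tr\Pi$. Put $h=\ln(7ek/L)>1$ and $x=L/h$, so that $k\le Le^h$. We claim that
\[
\phi\le C(1+x)^2 .
\]
Indeed, if $k\le L$, then $\phi\le e^7L^2$ and $h<3$. If $k>L$, then $h\le3\ln(ek/L)$, so $\phi\le(1+3x)^2$.

If $x\le8$, the first bound of Lemma~\ref{lem:cuts} now finishes the proof. Suppose that $x>8$. Then $e^h\le K^{1/8}$ and $\phi\le Cx^2\le CL^2$, so \eqref{eq:Lambda} gives
\[
\Lambda^2\le C\gamma L^3K^{9/8}\le C\gamma K^{3/2}.
\]
With $D=L/4$, it follows that $\Lambda e^D\le C\sqrt\gamma\,K$.

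Let $q=\lfloor x/8\rfloor\ge x/16$. The grid points $2h,4h,\dots,2qh$ lie in $[-D,D]$. Put $u(\tau)=\sum_i\alpha_ie^{-|\theta_i-\tau|}$. As in Case 1, the sum of $u(\tau)$ over the grid is at most $4\Lambda$. Let $\tau_1<\dots<\tau_\ell$ be the grid points with $u(\tau)\le8\Lambda/q$, so that $q/2\le\ell\le q$. By \eqref{eq:ranks}, $\rk P_\tau\le c\,u(\tau)e^\tau$ and $\rk Q_\tau\le r\,u(\tau)e^{-\tau}$. Hence \eqref{eq:overlap} gives
\[
\sum_{j<j'}\tr(\cH_{\tau_j}\cH_{\tau_{j'}})
\le cr\,\frac{64\Lambda^2}{q^2}\sum_{j<j'}e^{-2h(j'-j)}
\le cr\,\frac{128\Lambda^2e^{-2h}}{q}.
\]

Take $w_j=1/\ell$, and let $\mathcal F=\ell\cH=\sum_j\cH_{\tau_j}$. Since $(\mathcal F-I)^2\succeq0$,
\[
\mathcal F^2\preceq I+2(\mathcal F^2-\mathcal F)=I+4\sum_{j<j'}\cH_{\tau_j}\cH_{\tau_{j'}} .
\]
Each product in the last sum is an orthogonal projection, so multiplying it by $\Pi$ cannot increase its trace. Using \eqref{eq:budget}, \eqref{eq:Lambda} and $k/q\le16he^h$, we obtain
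\[
\frac{\tr(\Pi\mathcal F^2)}{cr}\le\gamma K\phi\Bigl(1+\frac{512\,ke^{-2h}}{q}\Bigr)\le C\gamma K\phi .
\]
Finally, $\ell\ge x/32$ and $\phi\le Cx^2$. Dividing by $\ell^2$ gives $\tr(\Pi\cH^2)/(cr)\le C\gamma K$.
\end{proof}

\paragraph{From information to error.}
We now fix $\gamma$ and pass from fixed families to algorithms.

\begin{lemma}\label{lem:estimate}
There is an absolute constant $\gamma>0$ with the following property. On the instance \eqref{eq:hard}, every oblivious or sampling $k$-sketch algorithm of size at most $\gamma\,crK\phi(k,\epsilon)$ satisfies
\[
\Pr\bigl[\|\hat X-X_0\|_F^2\le6000\,\epsilon\,cr\bigr]\le1/10 .
\]
\end{lemma}

\begin{proof}
Condition on the internal randomness of the algorithm. An oblivious algorithm then uses a fixed family of sketches, and Lemma~\ref{lem:posterior} applies.

For a sampling algorithm, condition also on $M$ and $N$. There are finitely many possible sequences of submatrices. Whether the algorithm reads a given sequence is determined by the entries of $A$ in that sequence. Hence, given all that the algorithm has seen, $X_0$ has the same law as if that sequence had been fixed in advance. So Lemma~\ref{lem:posterior} applies to the sequence actually read.

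Put $d=cr$ and $\kappa=\gamma+\bar J$, where $\bar J=0$ if no sketch is taken. In both models, Lemma~\ref{lem:info} gives $\E\kappa\le C\sqrt\gamma\,K$. For sampling algorithms this uses the bound that holds for every choice of signs.

By the AM--GM inequality for the eigenvalues, the conditional density of $X_0$ is at most $(\kappa/2\pi)^{d/2}$. A ball of squared radius $bd$ in $\R^d$ has volume at most $(2\pi eb)^{d/2}$. The conditional probability of the event in the lemma is therefore at most
\[
\min\bigl\{1,(6000e\,\epsilon\kappa)^{d/2}\bigr\}\le(6000e\,\epsilon\kappa)^{1/2}.
\]
By Jensen's inequality, its expectation is at most $C\gamma^{1/4}$. This is at most $1/10$ when $\gamma$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The entries of $A-MX_0N$ have mean zero and variance $3$. The entries of
\[
X^*-X_0=M^\dagger G_1+G_2N^\dagger+M^\dagger G_3N^\dagger
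\]
have mean zero and variance $2/\mu+1/\mu^2\le3\epsilon$. By Markov's inequality, with probability at least $4/5$,
\begin{equation}\label{eq:good}
\|A-MX_0N\|_F^2\le30\,cr\mu^2\qquad\text{and}\qquad\|X^*-X_0\|_F^2\le30\,\epsilon\,cr .
\end{equation}
Suppose that \eqref{eq:good} holds and that the algorithm succeeds. Then \eqref{eq:pyth} gives
\[
\mu^2\|\hat X-X^*\|_F^2\le3\epsilon\,\OPT^2\le90\,\epsilon\,cr\mu^2,
\]
so $\|\hat X-X_0\|_F^2\le2(90+30)\epsilon\,cr$. For an $\epsilon$-accurate algorithm, this happens with probability at least $2/3-1/5>1/10$. By Lemma~\ref{lem:estimate}, its size exceeds $\gamma\,crK\phi(k,\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}(b)]
Let $c'=\lfloor c/2\rfloor\ge c/3$ and $m'=c'\mu$. By padding with zeros, we may assume that $c=2c'$ and $m=2m'$. Draw $(A,M,N)$ from \eqref{eq:hard} with a $c'\times c'$ core, and form the symmetric instance
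\[
\tilde M=\begin{pmatrix}M&0\\0&N^T\end{pmatrix},\qquad
\tilde A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}+21\sqrt{m'}\,I+\lambda\tilde M\tilde M^T .
\]
At a vector $(v_1,v_2)$ in the kernel of $\tilde M^T$, the quadratic form of $\tilde A$ equals
\[
2v_1^TG_3v_2+21\sqrt{m'}\bigl(\|v_1\|_2^2+\|v_2\|_2^2\bigr).
\]
The standard bound $\E\|G_3\|_2\le2\sqrt{m'}$ \cite{hmt} and Markov's inequality show that this form is positive definite with probability at least $9/10$. When it is, a Schur complement shows that $\tilde A\succeq0$ for all large enough $\lambda$. We may therefore fix a deterministic $\lambda$ with $\Pr[\tilde A\succeq0]\ge4/5$.

Run the given algorithm, of size $B$, on $(\tilde A,\tilde M)$. If it tries to exceed its budget on an indefinite input, stop it and output zero. For $S=(S'\ S'')$ and $T=(T'\ T'')$, the sketch $S\tilde AT^T$ equals
\[
S'AT''^T+(T'AS''^T)^T
\]
plus a matrix that can be computed without $A$. So the run is simulated by a $2k$-sketch algorithm of size $2B$ for $(A,M,N)$, in the same model. Let $\hat X$ be the upper right $c'\times c'$ block of the output.

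The upper right block of the optimal core for $(\tilde A,\tilde M)$ is $X^*=M^\dagger AN^\dagger$. On the event \eqref{eq:good}, the core
$\bigl(\begin{smallmatrix}\lambda I&X_0\\X_0^T&\lambda I\end{smallmatrix}\bigr)$
has squared error
\[
2\|A-MX_0N\|_F^2+882\,m'^2\le942\,c'^2\mu^2 .
\]
If the algorithm also succeeds, then \eqref{eq:pyth} gives $\|\hat X-X^*\|_F^2\le2826\,\epsilon c'^2$, and so
\[
\|\hat X-X_0\|_F^2\le2(2826+30)\epsilon c'^2\le6000\,\epsilon c'^2 .
\]
This happens with probability at least $\frac45\cdot\frac23-\frac15=\frac13$. Lemma~\ref{lem:estimate} now gives $2B>\gamma\,c'^2K\phi(2k,\epsilon)$.
\end{proof}

\section{Conclusion}

For oblivious sketches and for sampled submatrices, and for $m\ge c\lceil1/\epsilon\rceil$ and $n\ge r\lceil1/\epsilon\rceil$, the optimal total size of $k$ two-sided sketches for generalized matrix approximation is $\Theta(cr\epsilon^{-1}\phi(k,\epsilon))$. The size obtained by Ye, Ye and Zhang is thus optimal for one sketch of a general matrix. A second sketch, or symmetry of the input with $c\ge2$, reduces it by a factor $\Theta(\epsilon^{-1/2})$ and no more.

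\appendix
\section{Auxiliary Lemmas}\label{app:lemmas}

These facts are standard or follow quickly from known results. Below, $U\in\R^{m\times c_0}$ has orthonormal columns and $1\le c_0\le c$.

\begin{lemma}\label{lem:product}
Let $\Xi$ and $\Theta$ be independent random matrices with $\E\,\Xi^T\Xi\preceq aI$ and $\E\,\Theta^T\Theta\preceq bI$. Then $\E\|\Xi Y\Theta^T\|_F^2\le ab\|Y\|_F^2$ for every fixed $Y$.
\end{lemma}

\begin{proof}
Averaging over $\Xi$ gives at most $a\|Y\Theta^T\|_F^2$. Averaging this over $\Theta$ gives at most $ab\|Y\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $S$ be a Gaussian sketching matrix, or a leverage-score sketching matrix for $U$, with $s$ rows. Then $\Xi=U^TS^TS-U^T$ satisfies $\E\,\Xi=0$ and $\E\,\Xi^T\Xi\preceq(2c/s)I$.
\end{lemma}

\begin{proof}
Fix $y\in\R^m$. The vector $U^TS^TSy$ is the average of $s$ independent copies of $U^Tvv^Ty$, where $v$ is standard Gaussian or equals $e_i/\sqrt{\pi_i}$ with probability $\pi_i$. In both cases each copy has mean $U^Ty$. Its mean squared deviation is $c_0\|y\|_2^2+\|U^Ty\|_2^2$ in the Gaussian case, and at most $c_0\|y\|_2^2$ in the sampling case. Both are at most $2c\|y\|_2^2$, and averaging divides this by $s$.
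\end{proof}

The last lemma avoids the factor $\log c$ that leverage-score sampling would cost in the rough estimate. Sampling distributions with similar properties were constructed in \cite{cp}.

\begin{lemma}\label{lem:pilot}
There is a random matrix $S_0$ with at most $4c$ rows such that $\Gamma=(S_0U)^\dagger S_0$ satisfies $\Gamma U=I$ almost surely and $\E\,\Gamma^T\Gamma\preceq8I$. It can be taken to be Gaussian. It can also be taken to have one nonzero entry per row, with a distribution that depends only on $U$ and $c$.
\end{lemma}

\begin{proof}
First let $S_0$ be standard Gaussian with $4c$ rows. Fix $y$ and put $y_\perp=y-UU^Ty$. Then $S_0U$ and $S_0y_\perp$ are independent, and $S_0U$ has full column rank almost surely. The inverse Wishart formula $\E\|(S_0U)^\dagger\|_F^2=c_0/(4c-c_0-1)$ \cite{hmt} gives
\[
\E\|\Gamma y\|_2^2=\|U^Ty\|_2^2+\frac{c_0}{4c-c_0-1}\|y_\perp\|_2^2\le\|y\|_2^2 .
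\]

For the sampling version, take $S_0=I$ if $m\le4c$. Otherwise we use the following result of Boutsidis, Drineas and Magdon-Ismail \cite[Lemma~3.6]{bdm}. For every integer $s$ with $c_0<s\le m$ and all $a_1,\dots,a_m\ge0$, there are weights $w_i\ge0$, at most $s$ of them nonzero, such that
\[
U^T\operatorname{diag}(w)\,U\succeq\bigl(1-\sqrt{c_0/s}\bigr)^2I
\qquad\text{and}\qquad\sum_ia_iw_i\le\sum_ia_i .
\]

Let $\mathcal W$ be the set of $w\ge0$ with at most $4c$ nonzero entries and $U^T\operatorname{diag}(w)U\succeq I/4$. It is nonempty by the cited result with $s=4c$. We claim that its convex hull meets the open convex set $\{w:\max_iw_i<2\}$. If not, a nonzero vector $a$ separates the two sets. The second set is unbounded below in every coordinate, so we may take $a\ge0$, with $\sum_ia_iw_i\ge2\sum_ia_i$ for all $w\in\mathcal W$. This contradicts the cited result.

Hence there is a random $w\in\mathcal W$ with $\E w_i<2$ for all $i$. Let $S_0$ consist of the nonzero rows of $\operatorname{diag}(w)^{1/2}$. Then $S_0U$ has full column rank and $\|(S_0U)^\dagger\|_2\le2$. It follows that $\Gamma U=I$ and $\E\,\Gamma^T\Gamma\preceq4\,\E\operatorname{diag}(w)\preceq8I$.
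\end{proof}

\end{document}
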